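\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbf K}
\newcommand{\Rm}{\mathcal R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\boxedeqn}[1]{\begin{equation}\boxed{\;#1\;}\end{equation}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\argmin}{argmin}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
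\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Attouch-Th\'era duality under curvature:\\
paramonotonicity and free dual solutions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Bo\c{t}, Hare and Moursi proved that one dual solution determines
all zeros of the sum of two paramonotone, maximally monotone operators on a
Hilbert space. Bauschke, Moursi and Singh extended this to composite problems.
We remove the assumption that the space is flat. On every Hadamard manifold,
of finite or infinite dimension, the primal solutions form a closed convex set
that is recovered from one arbitrary dual solution by parallel transport.
Although the dual solutions now depend on their base point, we show that they
project orthogonally onto a nonempty closed convex set of \emph{free} dual
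solutions, which do not. A free dual solution spans planes of zero curvature
with the primal solution set. As a result, in negative curvature the zeros of a
sum of paramonotone fields are all common zeros or all lie on one geodesic. We
classify the primal-dual solution sets in hyperbolic space. In symmetric spaces,
a single isometry recovers all primal solutions and leads to a best
approximation algorithm.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\boxedeqn{\text{$X$ and $Y$ are Hadamard manifolds,}}
i.e., complete simply connected smooth Riemannian manifolds of nonpositive
sectional curvature, modelled on real Hilbert spaces of any dimension. Hilbert
spaces are the flat examples. Hyperbolic spaces and the manifolds of positive
definite matrices are curved ones.

A (set-valued) \emph{field} $C$ on $X$ assigns to each $x\in X$ a set
$Cx\subseteq T_xX$. Write $\log_x=\exp_x^{-1}$ and, for $u\in T_xX$ and
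$v\in T_yX$, set
\begin{equation}
\Delta(u,v):=-\scal{u}{\log_xy}-\scal{v}{\log_yx}.
\end{equation}
In a Hilbert space this number is $\scal{x-y}{u-v}$. The field $C$ is
\emph{monotone} if $\Delta(u,v)\geq0$ for all $(x,u)$ and $(y,v)$ in $\gr C$;
see \cite{Nemeth} and \cite{LLM}. We call $C$ \emph{m-monotone} if, in addition,
\begin{equation}\label{e:range}
(\forall\lambda>0)(\forall p\in X)(\exists\, a\in X)\quad \log_ap\in\lambda Ca.
\end{equation}
This is the usual surjectivity condition, which provides the resolvents of $C$
(see, e.g., \cite{CK}). In a Hilbert space, m-monotone means maximally monotone
by Minty's theorem \cite{Minty}. For the relation between the two notions in
curved spaces, see \cite{Chai}.

Let $A$ and $B$ be maximally monotone on a Hilbert space, let $Z=\zer(A+B)$,
and let $K$ be the solution set of the Attouch-Th\'era dual problem \cite{AT}.
Then $K$ is the union of the sets $K_z=Az\cap(-Bz)$. By work of Passty
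\cite{Passty} and of Eckstein and Svaiter \cite{ES}, the graph of $z\mapsto K_z$
is convex. The main theorem of Bauschke, Bo\c{t}, Hare and Moursi
\cite[Theorem~5.3]{BBHM} states that
\begin{equation}\label{e:flat}
\text{$A$ and $B$ paramonotone}\quad\Rightarrow\quad(\forall z\in Z)\;\;K_z=K.
\end{equation}
The graph is then the rectangle $Z\times K$, and any one dual solution gives
back all of $Z$. Bauschke, Moursi and Singh \cite[Theorem~5.1]{BMS} proved the
same for $A+L^*BL$ with $L$ continuous and linear; related results in Banach
spaces appear in \cite[Section~3]{CCMP}. On manifolds, solution sets of smooth
convex programs were described through gradients by Barani and Hosseini
\cite{BH}, following Mangasarian \cite{Mang}, and Douglas-Rachford splitting was
studied by Bergmann, Persch and Steidl \cite{BPS}. We know of no version of
\eqref{e:flat} on manifolds. There, the sets $K_z$ lie in different tangent
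spaces, parallel transport between these spaces depends on the path, and the
bilinear identities behind the convexity of the graph are unavailable.

\emph{The aim of this paper is to extend \eqref{e:flat}, in its composite form,
to all Hadamard manifolds, and to find the additional restrictions that
curvature places on the solutions.}

Our main findings are these. None requires a constraint qualification.
\begin{itemize}
\item The primal solution set $Z$ is convex for all m-monotone fields
(Corollary~\ref{c:convex}).
\item For paramonotone fields, $Z$ is closed and is recovered from \emph{one
arbitrary} dual solution. Moreover, the primal-dual solution set projects
orthogonally onto a \emph{rectangle} $Z\times K$ contained in it, where $K$ is
the set of free dual solutions (Theorem~\ref{t:main}). In the flat case the
projection is the identity, and we obtain the theorems of \cite{BBHM} and
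\cite{BMS}. On no other Hadamard manifold can the projection be omitted
(Example~\ref{ex:nonflat}).
\item In negative curvature, the zero set of a sum of paramonotone fields is the
set of common zeros or lies on a geodesic (Theorem~\ref{t:negative}). In
hyperbolic space, our necessary conditions on the primal-dual solution set are
also sufficient (Theorem~\ref{t:hyp}).
\item In a symmetric space, a free dual solution turns $Z$ into the common fixed
point set of two nonexpansive mappings (Theorem~\ref{t:symm}). This yields an
iteration for the projection onto $Z$ (Corollary~\ref{c:halpern}).
\end{itemize}

Section~\ref{s:duality} sets up the problem, and Section~\ref{s:convex} proves
convexity. The main theorem is in Section~\ref{s:para}. Its consequences for
negative curvature, for minimization, and for splitting occupy
Sections~\ref{s:curv}, \ref{s:subdiff}, and~\ref{s:split}.

Here is our notation. Geodesics are affinely parametrized and may be constant.
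The geodesic from $x$ to $y$ is defined on $[0,1]$, and $\Pi_{x,y}$ is parallel
transport along it. Convexity in $X$ is always geodesic convexity. We write
$P_U$ for the nearest point projection onto $U$, $\iota_U$ for the indicator
function of $U$, and $\Gamma_X$ for the proper lower semicontinuous convex
functions on $X$. The \emph{Jacobi operator} of a tangent vector $w$ is
$\Rm_w\colon k\mapsto R(k,w)w$. It is bounded, self-adjoint and negative
semidefinite, and $\Rm_ww=0$. A \emph{Jacobi field} along a geodesic $\gamma$
is a solution of $V''+\Rm_{\gamma'}V=0$. It satisfies
\begin{equation}\label{e:jacobi}
\big(\tfrac12\|V\|^2\big)''=\|V'\|^2-\scal{\Rm_{\gamma'}V}{V}\geq\|V'\|^2
\quad\text{and}\quad \scal{V}{\gamma'}''=0.
\end{equation}
A smooth function $F$ is \emph{$1$-strongly convex} if
$(F\circ\gamma)''\geq\|\gamma'\|^2$ for all geodesics $\gamma$. In this case,
\begin{equation}\label{e:strong}
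F(b)\geq F(a)+\scal{\nabla F(a)}{\log_ab}+\tfrac12d^2(a,b).
\end{equation}

\begin{fact}\label{f:geo}
{\rm (See \cite[Chapters~IX--XI]{Lang} and \cite[Chapters~1--2]{Bacak}.)}
Let $\gamma$ be the geodesic from $x$ to $y$, let $u\in T_xX$, and let $v\in T_yX$.
\begin{enumerate}
\item The mapping $\exp_x$ is a diffeomorphism, $\log_xy$ depends smoothly on
$(x,y)$, and $\|\log_xy\|=d(x,y)$.
\item $X$ is a complete CAT(0) space. The function $\tfrac12d^2(\cdot,y)$ is
$1$-strongly convex, its gradient at $x$ is $-\log_xy$, and its Hessian at $y$
is $\Id$.
\item\label{f:geo3} Exactly one Jacobi field $V$ along $\gamma$ satisfies
$V(0)=u$ and $V(1)=v$; we say that it \emph{joins} $u$ to $v$. It is the
derivative at $s=0$ of the geodesics from $\exp_x(su)$ to $\exp_y(sv)$.
\item\label{f:geo4} The function $h(s)=\tfrac12d^2(\exp_x(su),\exp_y(sv))$ is
convex, with
\[
h'(0)=\Delta(u,v)=\scal{v}{\gamma'(1)}-\scal{u}{\gamma'(0)},\qquad
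h''(0)=\int_0^1\big(\|V'\|^2-\scal{\Rm_{\gamma'}V}{V}\big).
\]
In particular, if $\Delta(u,v)\geq0$ and $h(1)\leq h(0)$, then $h$ is constant
on $[0,1]$ and $V$ is parallel.
\end{enumerate}
\end{fact}

\section{Duality for monotone fields}\label{s:duality}

From here on,
\boxedeqn{\text{$A$ and $B$ are m-monotone on $X$ and $Y$, and
$L\colon X\to Y$ is totally geodesic.}}
The last condition means that $L$ is smooth and $\nabla dL=0$. Examples are the
identity, the diagonal embedding $X\to X^m$, and every continuous linear
operator between Hilbert spaces. We write $L_x$ for the differential of $L$ at
$x$, and $L_x^*$ for its adjoint.

\begin{proposition}\label{p:L}
Let $\gamma$ be the geodesic from $x$ to $y$. Then $L\circ\gamma$ is a geodesic,
\begin{equation}\label{e:L}
\log_{Lx}Ly=L_x\log_xy\quad\text{and}\quad L_y^*\Pi_{Lx,Ly}=\Pi_{x,y}L_x^*.
\end{equation}
If $V$ is a Jacobi field along $L\circ\gamma$, then $L_\gamma^*V$ is a Jacobi
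field along $\gamma$.
\end{proposition}
\begin{proof}
Since $\nabla dL=0$, both $L_\gamma$ and $L_\gamma^*$ commute with covariant
differentiation. This shows that $L\circ\gamma$ is a geodesic and gives
\eqref{e:L}. The Ricci identity yields $L_x\Rm_w=\Rm_{L_xw}L_x$. Taking
adjoints, we get $\Rm_wL_x^*=L_x^*\Rm_{L_xw}$, and the last assertion follows.
\end{proof}

\begin{proposition}[resolvents]\label{p:res}
Let $C$ be m-monotone. Then the point $a=:J_{\lambda C}\,p$ in \eqref{e:range}
is unique, $J_{\lambda C}$ is nonexpansive, $\gr C$ is closed, and every set
$Cx$ is convex.
\end{proposition}
\begin{proof}
By Fact~\ref{f:geo}\ref{f:geo4},
\begin{equation}\label{e:expand}
\Delta(u,v)\geq0\quad\Rightarrow\quad d(x,y)\leq d(\exp_xu,\exp_yv).
\end{equation}
This proves the first two claims. Now let $u\in T_xX$ satisfy
$\Delta(u,a^*)\geq0$ for all $(a,a^*)\in\gr C$. Take $p=\exp_xu$, $a=J_Cp$ and
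$a^*=\log_ap$. Then \eqref{e:expand} gives $a=x$, so $u=a^*\in Cx$. Hence
$\gr C$ is the solution set of the inequalities $\Delta(u,a^*)\geq0$, whose left
sides are continuous in $(x,u)$ and affine in $u$.
\end{proof}

\begin{definition}[primal and dual solutions]
The set of \emph{primal solutions} is
\boxedeqn{Z:=\menge{z\in X}{0\in Az+L_z^*B(Lz)},}
and the set of \emph{dual solutions at} $z\in X$ is
\boxedeqn{K_z:=\menge{k\in T_{Lz}Y}{L_z^*k\in Az\text{ and }-k\in B(Lz)}.}
The \emph{solution mapping} is $\KK\colon z\mapsto K_z$.
\end{definition}

Clearly, $z\in Z$ if and only if $K_z\neq\varnothing$. By
Proposition~\ref{p:res}, $\gr\KK$ is closed and each $K_z$ is closed and convex.
Our sign convention is that of \cite{BBHM}; the dual variable of \cite{BMS} is
$-k$. The next observation is Passty's \cite[Lemma~14]{Passty} in the flat case.

\begin{proposition}\label{p:passty}
Let $(z_0,k_0)$ and $(z_1,k_1)$ be in $\gr\KK$. Then
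$\Delta(L_{z_0}^*k_0,L_{z_1}^*k_1)=\Delta(k_0,k_1)=0$. Consequently,
\begin{equation}\label{e:perp}
(K_{z_0}-K_{z_0})\perp\log_{Lz_0}Lz_1.
\end{equation}
\end{proposition}
\begin{proof}
The two numbers agree by \eqref{e:L}. The first is nonnegative because $A$ is
monotone. The second equals $-\Delta(-k_0,-k_1)$, which is nonpositive because
$B$ is monotone. For \eqref{e:perp}, fix $k_1$ and vary $k_0$.
\end{proof}

\section{The solution mapping $\KK$ and Jacobi fields}\label{s:convex}

Passty shows that a point belongs to a maximally monotone graph by comparing it
with every point of the graph. We use the resolvent instead, in the spirit of
Minty's argument, so that only nearby points matter.

\begin{lemma}\label{l:local}
Let $C$ be m-monotone on $X$, let $z\in X$ and $k\in T_zX$, and let $F$ and
$\varphi$ be smooth functions on $X$. Assume that $F$ is $1$-strongly convex
with $\nabla F(z)=0$, and denote its Hessian at $z$ by $H$. Assume also that
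$\varphi(z)=0$, that $\nabla\varphi(z)=Hk$, that
$\varphi\geq-c(1+d(\cdot,z))$ for some $c\geq0$, and that
\begin{equation}\label{e:test}
(\forall(a,a^*)\in\gr C)\quad\scal{a^*}{\nabla F(a)}\geq\varphi(a).
\end{equation}
Then $k\in Cz$.
\end{lemma}
\begin{proof}
For $\lambda>0$, set $p=\exp_z(\lambda k)$ and $a=J_{\lambda C}\,p$. Then
$\lambda^{-1}\log_ap\in Ca$, so
\begin{equation}\label{e:test2}
\scal{\log_ap}{\nabla F(a)}\geq\lambda\varphi(a).
\end{equation}
Applying \eqref{e:strong} twice, we obtain
\[
F(p)\geq F(a)+\lambda\varphi(a)\geq
F(z)+\tfrac12d^2(a,z)-\lambda c\big(1+d(a,z)\big).
\]
Let $\lambda\downarrow0$. Since $F(p)\to F(z)$, it follows that $a\to z$.

We now work in the chart $\log_z$. Set $w=\log_za$ and $\rho=\|w\|+\lambda$, so
that $\rho\to0$. In this chart, $(a,p)\mapsto\log_ap$ is a smooth mapping $\ell$
with $\ell(0,s)=s$ and $\ell(s,s)=0$ for all $s$. Taylor's theorem therefore gives
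\begin{equation}\label{e:taylor}
\log_ap=\lambda k-w+O(\rho^2),\quad
\nabla F(a)=Hw+O(\|w\|^2),\quad
\varphi(a)=\scal{Hk}{w}+O(\|w\|^2).
\end{equation}
The metric at $a$ differs from the metric at $z$ by $O(\|w\|)$. Thus
\eqref{e:test2} becomes
\[
\scal{\lambda k-w}{Hw}\geq\lambda\scal{Hk}{w}-O(\rho^2\|w\|).
\]
Because $H$ is self-adjoint, the terms with $k$ cancel. Hence
$\|w\|^2\leq\scal{w}{Hw}=O(\rho^2\|w\|)$, i.e., $\|w\|=O(\rho^2)$. For small
$\lambda$ we deduce that $\|w\|\leq\rho/2$, so $\rho\leq2\lambda$ and
$\|w\|=O(\lambda^2)$. By \eqref{e:taylor}, $(a,\lambda^{-1}\log_ap)\to(z,k)$.
Since $\gr C$ is closed, $k\in Cz$.
\end{proof}

\begin{proposition}\label{p:segment}
Let $C$ be m-monotone, and let $(x,u)$ and $(y,v)$ in $\gr C$ satisfy
$\Delta(u,v)=0$. Let $\gamma$ be the geodesic from $x$ to $y$, and let $V$ join
$u$ to $v$. Then $V(t)\in C\gamma(t)$ for every $t\in[0,1]$.
\end{proposition}
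\begin{proof}
Fix $t$ and set $z=\gamma(t)$. For $s\in\RR$ and $a\in X$, define
\begin{align*}
F_s(a)&=\tfrac{1-t}2\,d^2\big(a,\exp_x(su)\big)+\tfrac t2\,d^2\big(a,\exp_y(sv)\big),\\
\varphi(a)&=(1-t)\scal{u}{\log_xa}+t\scal{v}{\log_ya}
=-\partial_sF_s(a)\big|_{s=0}.
\end{align*}
We check the hypotheses of Lemma~\ref{l:local} for $F=F_0$ and $k=V(t)$. The
function $F$ is $1$-strongly convex, $|\varphi|$ grows at most linearly, and
$\varphi(z)=-t(1-t)\Delta(u,v)=0$.

Let $z_s$ be the point with parameter $t$ on the geodesic from $\exp_x(su)$ to
$\exp_y(sv)$. Then $\nabla F_s(z_s)=0$ for all $s$; in particular,
$\nabla F(z)=0$. Differentiating at $s=0$ and using
Fact~\ref{f:geo}\ref{f:geo3}, we find that $HV(t)-\nabla\varphi(z)=0$. Finally,
for $(a,a^*)\in\gr C$,
\[
\scal{a^*}{\nabla F(a)}-\varphi(a)=(1-t)\Delta(u,a^*)+t\Delta(v,a^*)\geq0,
\]
which is \eqref{e:test}.
\end{proof}

Jacobi fields in a Hilbert space are affine, so the next result contains
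\cite[Corollary~3.7]{BBHM}.

\begin{corollary}[convexity]\label{c:convex}
Let $(z_0,k_0)$ and $(z_1,k_1)$ be in $\gr\KK$, let $\gamma$ be the geodesic
from $z_0$ to $z_1$, and let $V$ join $k_0$ to $k_1$ along $L\circ\gamma$. Then
$V(t)\in K_{\gamma(t)}$ for every $t\in[0,1]$. In particular, $Z$ is convex.
\end{corollary}
\begin{proof}
By Proposition~\ref{p:L}, $L_\gamma^*V$ joins $L_{z_0}^*k_0$ to $L_{z_1}^*k_1$.
In view of Proposition~\ref{p:passty}, we may apply Proposition~\ref{p:segment}
to $A$ and $L_\gamma^*V$, and also to $B$ and $-V$.
\end{proof}

\section{Paramonotonicity}\label{s:para}

\begin{definition}\label{d:para}
A monotone field $C$ is \emph{paramonotone} if
\begin{equation}
u\in Cx,\quad v\in Cy,\quad\Delta(u,v)=0
\qquad\Rightarrow\qquad\Pi_{x,y}u\in Cy.
\end{equation}
\end{definition}

In a Hilbert space this is the classical notion (see \cite{Iusem}).
Remark~\ref{r:forced} below shows that no weaker definition would do. We first
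verify that the standard examples remain paramonotone under curvature. Let
$D_{x,y}\colon T_yX\to T_xX$ denote the derivative of $\log_x$ at $y$.

\begin{lemma}\label{l:step}
Let $C$ be m-monotone, let $u\in T_xX$, and let $y\in X$ satisfy
\begin{equation}\label{e:step}
(\forall(a,a^*)\in\gr C)\quad
\scal{u}{\log_xa-\log_xy}+\scal{a^*}{\log_ay}\leq0.
\end{equation}
Then $D_{x,y}^*u\in Cy$ and $\Delta(u,D_{x,y}^*u)=0$.
\end{lemma}
\begin{proof}
For the inclusion, apply Lemma~\ref{l:local} at $y$ with
$F=\tfrac12d^2(\cdot,y)$ and $\varphi(a)=\scal{u}{\log_xa-\log_xy}$; here
$H=\Id$ and $\nabla\varphi(y)=D_{x,y}^*u$. If $\gamma$ is the geodesic from $x$
to $y$, then $\log_x\gamma(t)=t\gamma'(0)$. Hence
$D_{x,y}\gamma'(1)=\gamma'(0)$, which gives the identity.
\end{proof}

A field $C$ is \emph{$3$-cyclically monotone} if
$\scal{u_1}{\log_{x_1}x_2}+\scal{u_2}{\log_{x_2}x_3}+\scal{u_3}{\log_{x_3}x_1}\leq0$
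whenever $u_i\in Cx_i$. The flat case of the next result is known (see
\cite[Proposition~2.3]{Edwards}) and takes one step. In general,
$D_{x,y}^*\neq\Pi_{x,y}$, and we need a limit of many small steps.

\begin{proposition}\label{p:cyclic}
Every m-monotone and $3$-cyclically monotone field $C$ is paramonotone.
\end{proposition}
\begin{proof}
Let $(x,u)$, $(y,v)$, $\gamma$ and $V$ be as in Proposition~\ref{p:segment}. By
\eqref{e:jacobi} and $\Delta(u,v)=0$, the function $\scal{V}{\gamma'}$ is a
constant $c$. Fix $n\geq1$, and set $t_j=j/n$, $x_j=\gamma(t_j)$, $u_0=u$, and
$u_{j+1}=D_{x_j,x_{j+1}}^*u_j$. We claim that
\begin{equation}\label{e:ind}
u_j\in Cx_j\quad\text{and}\quad\scal{u_j}{\gamma'(t_j)}=c\qquad(0\leq j\leq n).
\end{equation}
This is true for $j=0$. If it is true for some $j<n$, then
\[
\scal{V(t_{j+1})}{\log_{x_{j+1}}x_j}=-c/n=-\scal{u_j}{\log_{x_j}x_{j+1}}.
\]
The cyclic inequality for $(x_j,u_j)$, $(a,a^*)$ and $(x_{j+1},V(t_{j+1}))$,
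all of which lie in $\gr C$, is therefore \eqref{e:step} for $u_j$ and
$x_{j+1}$. Lemma~\ref{l:step} yields \eqref{e:ind} for $j+1$.

Identify the tangent spaces along $\gamma$ by parallel transport. The inverse of
$D_{x_j,x_{j+1}}$ is a derivative of $\exp_{x_j}$. It sends $e$ to
$nW(t_{j+1})$, where $W$ is the Jacobi field along $\gamma$ with $W(t_j)=0$ and
$W'(t_j)=e$. Since $\max_t\|\Rm_{\gamma'(t)}\|<+\infty$, the Jacobi equation
gives $D_{x_j,x_{j+1}}=\Id+O(n^{-2})$ in operator norm, uniformly in $j$. Hence
$u_n=\Pi_{x,y}u+O(1/n)$. As $u_n\in Cy$ and $Cy$ is closed, $\Pi_{x,y}u\in Cy$.
\end{proof}

\begin{example}[subdifferentials]\label{ex:subdiff}
Let $f\in\Gamma_X$, and let $\partial f(x)$ be the set of all $u\in T_xX$ such
that $f\geq f(x)+\scal{u}{\log_x(\cdot)}$. Then $\partial f$ is m-monotone and
paramonotone.
\end{example}
\begin{proof}
Adding subgradient inequalities shows that $\partial f$ is monotone and
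$3$-cyclically monotone. If $q$ is differentiable and $a$ minimizes $f+q$, then
convexity of $f$ along the geodesics starting at $a$ gives
\begin{equation}\label{e:fermat}
-\nabla q(a)\in\partial f(a).
\end{equation}
For $q=\tfrac1{2\lambda}d^2(\cdot,p)$ a minimizer exists
\cite[Section~2.2]{Bacak}, so \eqref{e:range} holds. Now use
Proposition~\ref{p:cyclic}.
\end{proof}

\begin{example}[displacement fields]
(See \cite[Theorem~6.1]{BWY} for the flat case.) If $N\colon X\to X$ is
nonexpansive, then $C\colon x\mapsto-\log_xNx$ is m-monotone and paramonotone.
\end{example}
\begin{proof}
Use Fact~\ref{f:geo}\ref{f:geo4} with $u=\log_xNx$ and $v=\log_yNy$. We have
$\Delta(u,v)\leq h(1)-h(0)\leq0$, so $C$ is monotone. If $\Delta(u,v)=0$, then
$V$ is parallel, and thus $v=\Pi_{x,y}u$. The fixed point of the contraction
$a\mapsto\exp_p\big(\tfrac{\lambda}{1+\lambda}\log_pNa\big)$ solves
\eqref{e:range}.
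\end{proof}

In a Hilbert space, a dual solution can be attached to any point. The resulting
constant field is both parallel and Jacobi along every line. We take these two
properties as a definition.

\begin{definition}[free dual solutions]\label{d:free}
Assume that $Z\neq\varnothing$. Let $E$ be the vector space of all mappings
$\xi\colon z\mapsto\xi(z)\in T_{Lz}Y$ on $Z$ such that, for every geodesic
$\gamma$ in $Z$, the field $\xi\circ\gamma$ is both parallel and Jacobi along
$L\circ\gamma$. Set $E_z:=\menge{\xi(z)}{\xi\in E}$. The set of \emph{free dual
solutions} is
\boxedeqn{K:=\menge{\xi\in E}{(\forall z\in Z)\;\;\xi(z)\in K_z}.}
\end{definition}

Since $Z$ is convex, $\xi$ belongs to $E$ if and only if, for all $z$ and $z'$
in $Z$,
\begin{equation}\label{e:free}
\xi(z')=\Pi_{Lz,Lz'}\xi(z)\quad\text{and}\quad
\Rm_w\xi(z)=0,\;\text{ where }w=\log_{Lz}Lz'.
\end{equation}
Thus $\scal{\xi(z)}{\eta(z)}$ does not depend on $z$ and defines an inner
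product on $E$. The conditions \eqref{e:free} pass to limits, so $E$ is a
Hilbert space. Evaluation at $z$ is an isometry from $E$ onto the closed
subspace $E_z$. It is not evident from the definition that $K\neq\varnothing$.
This is part of our main result.

\begin{theorem}[main result]\label{t:main}
Let $A$ and $B$ be paramonotone, with $Z\neq\varnothing$. Then:
\begin{enumerate}
\item\label{t:main1} $\Pi_{Lz,Lz'}K_z=K_{z'}$ for all $z$ and $z'$ in $Z$.
Hence every $(z_0,k_0)\in\gr\KK$ recovers all primal solutions:
\begin{equation}\label{e:recover}
Z=\menge{z\in X}{\Pi_{z_0,z}L_{z_0}^*k_0\in Az\;\text{ and }\;
-\Pi_{Lz_0,Lz}k_0\in B(Lz)}.
\end{equation}
\item\label{t:main2} $Z$ is closed and convex.
\item\label{t:main3} For every $\eta\in E$, the mapping
$z\mapsto P_{K_z}\eta(z)$ belongs to $K$. In particular, the dual solutions of
least norm form a free dual solution $z\mapsto P_{K_z}0$.
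\item\label{t:main4} $K$ is nonempty, closed and convex, and
\begin{equation}\label{e:main}
(\forall z\in Z)\quad\menge{\xi(z)}{\xi\in K}=K_z\cap E_z=P_{E_z}(K_z).
\end{equation}
\item\label{t:main5} The mapping $(z,\xi)\mapsto(z,\xi(z))$ identifies the
rectangle $Z\times K$ with a subset of $\gr\KK$, and
$(z,k)\mapsto(z,P_{E_z}k)$ maps $\gr\KK$ onto this subset. If $Y$ is a Hilbert
space or $B$ is at most single-valued, then the subset is all of $\gr\KK$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:main1}: Here we follow \cite[Theorem~5.3]{BBHM}. Take $k\in K_z$ and
$k'\in K_{z'}$. Proposition~\ref{p:passty} and paramonotonicity give
$\Pi_{z,z'}L_z^*k\in Az'$ and $-\Pi_{Lz,Lz'}k\in B(Lz')$. By \eqref{e:L},
$\Pi_{Lz,Lz'}k\in K_{z'}$. Exchanging $z$ and $z'$ gives the reverse inclusion.
Again by \eqref{e:L}, the conditions in \eqref{e:recover} say that
$\Pi_{Lz_0,Lz}k_0\in K_z$, so \eqref{e:recover} follows.

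\ref{t:main2}: The transported vectors in \eqref{e:recover} depend continuously
on $z$, and $\gr A$ and $\gr B$ are closed. Hence $Z$ is closed. It is convex by
Corollary~\ref{c:convex}.

\ref{t:main3}: Set $\xi(z)=P_{K_z}\eta(z)$. The linear isometry $\Pi_{Lz,Lz'}$
maps $\eta(z)$ to $\eta(z')$ and $K_z$ onto $K_{z'}$. It therefore maps $\xi(z)$
to $\xi(z')$, and the distance $\delta$ from $\eta(z)$ to $K_z$ does not depend
on $z$. Let $\gamma\colon[0,1]\to Z$ be a geodesic. We have just seen that
$\xi\circ\gamma$ is parallel. Let $V$ be the Jacobi field that joins
$\xi(\gamma(0))$ to $\xi(\gamma(1))$. Then $V-\eta\circ\gamma$ is a Jacobi field
of norm $\delta$ at both ends. By \eqref{e:jacobi} and
Corollary~\ref{c:convex},
\[
(\forall t\in[0,1])\quad\|V(t)-\eta(\gamma(t))\|\leq\delta
\quad\text{and}\quad V(t)\in K_{\gamma(t)}.
\]
Nearest points are unique, so $V=\xi\circ\gamma$. Thus $\xi\circ\gamma$ is also
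a Jacobi field, and $\xi\in K$.

\ref{t:main4}: If $\xi\in E$ and $\xi(z)\in K_z$ for one $z$, then $\xi\in K$ by
\ref{t:main1}. This is the first equality in \eqref{e:main}, and it shows that
$K$ is closed and convex. By \ref{t:main3}, $K\neq\varnothing$. The inclusion
$K_z\cap E_z\subseteq P_{E_z}(K_z)$ is trivial. Conversely, take $k\in K_z$, and
set $p=P_{E_z}k$ and $q=P_{K_z}p$. By \ref{t:main3}, $q\in E_z$. Hence
$(p-q)\perp(k-p)$ and
\[
\|p-q\|^2=\scal{p-q}{k-q}\leq0.
\]
Therefore $p=q\in K_z\cap E_z$.

\ref{t:main5}: The first sentence restates \ref{t:main4}. If $Y$ is a Hilbert
space, then $E$ consists of the constant mappings and $E_z=Y$. If $B$ is at most
single-valued, then $K_z$ is a singleton, and $K_z\subseteq E_z$ by
\ref{t:main3}.
\end{proof}

When $X$ and $Y$ are Hilbert spaces and $L$ is linear, item~\ref{t:main5} reads
$\gr\KK=Z\times K$. This is \cite[Theorem~5.1]{BMS} and, for $L=\Id$,
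\cite[Theorem~5.3]{BBHM}. We close the section by showing that the form of
Theorem~\ref{t:main} is dictated by the geometry. Take $Y=X$ and $L=\Id$.

\begin{example}[the projection is needed unless $X$ is flat]\label{ex:nonflat}
If $X$ is not flat, pick $v\in T_zX$ with $\Rm_v\neq0$. Let $U$ be the segment
from $z$ to $\exp_zv$, and let $A=B=\partial\iota_U$. Then $Z=U$ and
$K_z=\{v\}^\perp$. Since $\Rm_vv=0$, we have $K_z\not\subseteq\ker\Rm_v$,
whereas $E_z\subseteq\ker\Rm_v$. So $Z\times K$ is a proper subset of $\gr\KK$.
\end{example}

\begin{example}[holonomy]
Let $U$ be the diagonal of $X=\HH^2\times\HH^2$, where $\HH^2$ is the hyperbolic
plane, and let $A=B=\partial\iota_U$. Then $Z=U$, and $K_z$ consists of the
vectors $(w,-w)$. Transport around a nondegenerate geodesic triangle in $U$
rotates $w$ by the area of the corresponding triangle in $\HH^2$, an angle in
$\left]0,\pi\right[$. Thus the identifications in
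Theorem~\ref{t:main}\ref{t:main1} are not transitive, and $K=\{0\}$.
\end{example}

\begin{remark}[Definition~\ref{d:para} cannot be weakened]\label{r:forced}
Let $A$ be m-monotone, and assume that the conclusion of
Theorem~\ref{t:main}\ref{t:main1} holds for every $B=\partial g$ with
$g\in\Gamma_X$. Then $A$ is paramonotone. To see this, let $u\in Ax$ and
$v\in Ay$ satisfy $\Delta(u,v)=0$, where $x\neq y$, and let $\gamma$ be the
geodesic from $x$ to $y$. Set $g(\gamma(t))=-t\scal{u}{\gamma'(0)}$ for
$t\in[0,1]$, and $g=+\infty$ elsewhere. Then $u\in K_x$ and $v\in K_y$, so
$\Pi_{x,y}u\in K_y\subseteq Ay$.
\end{remark}

\section{Curvature and solution sets}\label{s:curv}

Free dual solutions restrict the primal solution set. In the flat case the
following restriction is vacuous.

\begin{corollary}\label{c:kernel}
Let $A$ and $B$ be paramonotone, let $z\in Z$, and set $k=P_{K_z}0$. Then
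\begin{equation}
L(Z)\subseteq\exp_{Lz}\big(\ker\Rm_k\big).
\end{equation}
\end{corollary}
\begin{proof}
Take $z'\in Z$ and set $w=\log_{Lz}Lz'$. By Theorem~\ref{t:main}\ref{t:main3}
and \eqref{e:free}, $\scal{\Rm_kw}{w}=\scal{\Rm_wk}{k}=0$. Since $\Rm_k$ is
semidefinite, $\Rm_kw=0$.
\end{proof}

\begin{theorem}[negative curvature]\label{t:negative}
Assume that all sectional curvatures of $X$ are negative. Let $A_1,\dots,A_m$ be
m-monotone and paramonotone on $X$, where $m\geq2$. Then the closed convex set
$\zer(A_1+\dots+A_m)$ equals $\zer A_1\cap\dots\cap\zer A_m$ or is contained in
a geodesic line.
\end{theorem}
\begin{proof}
Let $Y=X^{m-1}$, let $L$ be the diagonal embedding, and set $A=A_1$ and
$B=A_2\times\dots\times A_m$. On $Y$, the quantity $\Delta$ is the sum of its
componentwise values, while logarithms, parallel transport and Jacobi operators
act componentwise. Hence $B$ is m-monotone and paramonotone, and
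$Z=\zer(A_1+\dots+A_m)$. We may assume that $Z\neq\varnothing$. Fix $z\in Z$ and
write $P_{K_z}0=(k_2,\dots,k_m)$.

If this vector is zero, then $0\in K_{z'}$ for all $z'\in Z$ by
Theorem~\ref{t:main}\ref{t:main1}. So every point of $Z$ is a common zero, and
the converse is clear. Otherwise some $k_i\neq0$. Negative curvature means that
$\ker\Rm_{k_i}=\RR k_i$, and Corollary~\ref{c:kernel} gives
$Z\subseteq\exp_z(\RR k_i)$.
\end{proof}

This dichotomy fails in $\RR^2$: two opposite nonzero constant operators have no
common zero, yet their sum vanishes everywhere.

In hyperbolic space we can say exactly which sets $\gr\KK$ occur. Equip
$\RR^{n+1}$ with the form $(x\,|\,y)=-x_0y_0+x_1y_1+\dots+x_ny_n$, and let
$\HH^n=\menge{x}{(x\,|\,x)=-1,\ x_0>0}$. The tangent space at $x$ is the
orthogonal complement of $x$. The geodesic with unit initial velocity $v$ is
$t\mapsto(\cosh t)x+(\sinh t)v$. Moreover, $\log_xy$ is a positive multiple of
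$y+(x\,|\,y)x$, and $\Pi_{x,y}$ fixes every vector orthogonal to both $x$ and $y$.

\begin{theorem}[classification in hyperbolic space]\label{t:hyp}
Let $X=Y=\HH^n$ and $L=\Id$. Let $U\subseteq X$ be closed and convex with more
than one point, set $W=\menge{w\in\RR^{n+1}}{(\forall z\in U)\ (w\,|\,z)=0}$, and
let $S_z\subseteq T_zX$ for $z\in U$. These statements are equivalent:
\begin{enumerate}
\item\label{t:hyp1} There are paramonotone m-monotone fields $A$ and $B$ with
$Z=U$ and $K_z=S_z$ for all $z\in U$.
\item\label{t:hyp2} There is a closed convex set $C$ with $0\in C\subseteq W$
such that $S_z=\tau(z)+C$ for all $z\in U$. Here either $\tau\equiv0$, or $U$
lies on a nonconstant geodesic $\sigma\colon\RR\to X$ and
$\tau(\sigma(t))=\sigma'(t)$.
\end{enumerate}
In this case, $A$ and $B$ can be chosen to be subdifferentials.
\end{theorem}
\begin{proof}
``\ref{t:hyp1}$\Rightarrow$\ref{t:hyp2}'': Let $\tau(z)=P_{K_z}0$ and fix
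$z_0\in U$. By Theorem~\ref{t:main}\ref{t:main3},
$\tau(z)=\Pi_{z_0,z}\tau(z_0)$. If $\tau(z_0)\neq0$, then
Corollary~\ref{c:kernel} places $U$ on $\sigma(t)=\exp_{z_0}(t\tau(z_0))$. So
$\tau$ has the stated form. The set $C=K_{z_0}-\tau(z_0)$ is closed and convex
and contains $0$. By \eqref{e:perp}, $C\subseteq W$. Hence $\Pi_{z_0,z}C=C$, and
$K_z=\tau(z)+C$ by Theorem~\ref{t:main}\ref{t:main1}.

``\ref{t:hyp2}$\Rightarrow$\ref{t:hyp1}'': Define
$f_0(x)=\sup_{k\in C}(k\,|\,x)=\sup_{k\in C}\max\{0,(k\,|\,x)\}$. Along a unit
speed geodesic, $\ell=(k\,|\,\cdot)$ satisfies $\ell''=\ell$, so
$\max\{0,\ell\}$ is convex. Thus $f_0\in\Gamma_X$. For $z\in U$, a unit vector
$v\in T_zX$, and $t>0$, we have $f_0(z)=0$ and
$f_0(\exp_z(tv))=\sinh t\cdot\sup_{k\in C}\scal{k}{v}$.

If $\tau\equiv0$, set $b=0$. Otherwise let $b$ be $\|\sigma'\|$ times the
Busemann function of the ray $t\mapsto\sigma(-t)$. In both cases $b$ is smooth
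and convex, $\nabla b=\tau$ on $U$, and $b(z')-b(z)=\scal{\tau(z)}{\log_zz'}$
for $z$ and $z'$ in $U$. So $f=f_0+b$ and $g=\iota_U-b$ belong to $\Gamma_X$.
At $z\in U$, the directional derivative of $f$ is the support function of
$\tau(z)+C$, whence $\partial f(z)=\tau(z)+C$. Also,
$\tau(z)+W\subseteq-\partial g(z)$, and $\partial g$ is empty off $U$. Take
$A=\partial f$ and $B=\partial g$, and recall Example~\ref{ex:subdiff}.
\end{proof}

In the flat case, \eqref{e:perp} is the only constraint on the position of $K$,
which can be translated at will. In $\HH^n$, the normal part $C$ must contain
the origin.

\section{Subdifferential operators}\label{s:subdiff}

For subdifferentials, one dual solution recovers all minimizers. The flat case
is in \cite[Theorem~7.1]{BBHM} and \cite[Corollary~6.3]{BMS}.

\begin{theorem}\label{t:argmin}
Let $A=\partial f$ and $B=\partial g$, where $f\in\Gamma_X$ and $g\in\Gamma_Y$,
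and assume that $Z\neq\varnothing$. Then $Z=\argmin(f+g\circ L)$. In
particular, Theorem~\ref{t:main} and Corollary~\ref{c:kernel} describe the
entire set of minimizers.
\end{theorem}
\begin{proof}
Take $(z,k)\in\gr\KK$ and set $u=L_z^*k$. By \eqref{e:L}, for every $x\in X$,
\begin{equation}\label{e:two}
f(x)\geq f(z)+\scal{u}{\log_zx}\quad\text{and}\quad
g(Lx)\geq g(Lz)-\scal{u}{\log_zx}.
\end{equation}
Hence $z$ is a minimizer, and the minimum is finite. Now let $x$ be any
minimizer. Then both inequalities in \eqref{e:two} are equalities. For
$(a,a^*)\in\gr\partial f$, we get
\[
\scal{u}{\log_za-\log_zx}\leq f(a)-f(x)\leq-\scal{a^*}{\log_ax}.
\]
By Lemma~\ref{l:step}, some $v\in\partial f(x)$ satisfies $\Delta(u,v)=0$. By
Example~\ref{ex:subdiff}, $\Pi_{z,x}u\in\partial f(x)$. The same argument in $Y$
gives $-\Pi_{Lz,Lx}k\in\partial g(Lx)$. Thus $x\in Z$ by \eqref{e:recover}.
\end{proof}

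The gradient of a differentiable convex function on $\RR^n$ is constant on the
solution set of a convex program \cite{Mang}. Here is the counterpart for a
class of matrix problems that need not be convex in the ordinary sense.

\begin{example}[positive definite matrices]
Let $X$ be the set of real symmetric positive definite $n\times n$ matrices,
with $\scal{U}{V}_P=\operatorname{tr}(P^{-1}UP^{-1}V)$. Let $f\in\Gamma_X$, and
let $g\colon X\to\RR$ be differentiable and (geodesically) convex, with
Euclidean gradient $g'$. Then the matrix $G=Pg'(P)$ is the same for all
minimizers $P$ of $f+g$. In particular, all minimizers solve the linear equation
$GP=PG^T$.
\end{example}
\begin{proof}
Take $L=\Id$, $A=\partial f$ and $B=\partial g$. By \eqref{e:fermat}, every
minimizer $P$ lies in $Z$, and $K_P=\{\xi(P)\}$ with
$\xi(P)=-\nabla g(P)=-Pg'(P)P$. By Theorem~\ref{t:main}\ref{t:main3}, $\xi$
satisfies \eqref{e:free}. We must show that $\xi(P)P^{-1}=\xi(Q)Q^{-1}$ for $P$
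and $Q$ in $Z$. Congruences are isometries and conjugate both sides by the same
matrix, so we may assume that $P=I$ and $Q=e^V$. Set $k=\xi(I)$. The standard
formulas for this metric are
\[
\scal{\Rm_Vk}{k}=-\tfrac14\|kV-Vk\|_F^2\quad\text{and}\quad
\Pi_{I,Q}k=e^{V/2}ke^{V/2}.
\]
By \eqref{e:free}, $k$ commutes with $V$, and so $\xi(Q)=kQ$. Finally,
$GP=Pg'(P)P$ is symmetric.
\end{proof}

\section{Splitting operators and best approximation}\label{s:split}

In this section,
\boxedeqn{Y=X,\quad L=\Id,\quad\text{$A$ and $B$ are paramonotone,}\quad
\text{and}\quad z_0\in Z.}
As in \cite{BPS}, the reflected resolvent is $R_Ax=\exp_{J_Ax}(-\log_{J_Ax}x)$,
and the Douglas-Rachford operator $T$ sends $x$ to the midpoint of $x$ and
$R_BR_Ax$. For subdifferentials under a constraint qualification, $J_A$ maps
$\Fix T$ onto the set of minimizers \cite[Theorem~4.1]{BPS}. The next result is
the curved form of the identity $\Fix T=Z+K$ in \cite[Corollary~5.5]{BBHM}.

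\begin{corollary}
We have $\Fix T=\menge{\exp_z(\Pi_{z_0,z}k)}{z\in Z,\ k\in K_{z_0}}$. If $A$ and
$B$ have a common zero, then $J_A=P_Z$ on $\Fix T$.
\end{corollary}
\begin{proof}
Every $x\in X$ is uniquely of the form $\exp_zk$ with $(z,k)\in\gr A$, and then
$z=J_Ax$ and $y:=R_Ax=\exp_z(-k)$. Now $z$ is the midpoint of $y$ and $x$, while
$J_By$ is the midpoint of $y$ and $R_By$. Hence
$Tx=x\Leftrightarrow R_By=x\Leftrightarrow J_By=z\Leftrightarrow-k\in Bz
\Leftrightarrow k\in K_z$. Theorem~\ref{t:main}\ref{t:main1} now gives the
formula. If there is a common zero, then it also gives $0\in K_z$. By
\eqref{e:perp}, $k\perp\log_zZ$, and so $z=P_Zx$ by \eqref{e:strong} applied to
$\tfrac12d^2(\cdot,x)$.
\end{proof}

The best approximation results of \cite{BBHM} rely on the nonexpansiveness of
$T$. On manifolds, reflected resolvents can be expansive (see \cite{BPS}), and
we make no claim about $P_{\Fix T}$. In a symmetric space, however, a free dual
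solution supplies a nonexpansive substitute for $T$.

Let $X$ be a finite-dimensional symmetric space; see \cite{Helgason}. Its
curvature tensor is parallel. For each $k_0\in T_{z_0}X$ there is a unique
Killing field $\zeta$ with $\zeta(z_0)=k_0$ and $\nabla\zeta(z_0)=0$. The
time-one map $\Phi$ of its flow is an isometry, the \emph{transvection} defined
by $k_0$. In Euclidean space, $\Phi x=x+k_0$.

\begin{theorem}[one isometry recovers all primal solutions]\label{t:symm}
Let $X$ be a finite-dimensional symmetric space, let $k_0\in K_{z_0}$, and let
$\Phi$ be the transvection defined by $k_0$. Then
\begin{equation}\label{e:symm}
\Fix(J_A\Phi)\cap\Fix(J_B\Phi^{-1})=Z\cap\exp_{z_0}(\ker\Rm_{k_0}).
\end{equation}
This set equals $Z$ if and only if $k_0$ is the value at $z_0$ of a free dual
solution. In particular, it equals $Z$ when $k_0=P_{K_{z_0}}0$.
\end{theorem}
\begin{proof}
We begin with classical properties of $\zeta$ (compare \cite{BON}). Its
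restriction to any geodesic is a Jacobi field. By \eqref{e:jacobi},
$\|\zeta\|^2$ is convex, and $\zeta$ is parallel along every geodesic on which
its norm is constant. Since $z_0$ is a critical point, it belongs to the convex
set $M=\argmin\|\zeta\|^2$.

Let $x=\exp_{z_0}v$. If $x\in M$, then $\zeta$ is parallel along the geodesic
from $z_0$ to $x$, so $\Rm_vk_0=0$. Conversely, let $\Rm_vk_0=0$. As the
curvature tensor is parallel, the parallel extension of $k_0$ along this
geodesic is a Jacobi field. It has the same initial data as $\zeta$, so
$\zeta(x)=\Pi_{z_0,x}k_0$ and $x\in M$. As in the proof of
Corollary~\ref{c:kernel}, $\Rm_vk_0=0$ is equivalent to $\Rm_{k_0}v=0$. Thus
\begin{equation}\label{e:M}
M=\exp_{z_0}(\ker\Rm_{k_0})\quad\text{and}\quad
(\forall x\in M)\;\;\zeta(x)=\Pi_{z_0,x}k_0.
\end{equation}
The flow of $\zeta$ preserves $\|\zeta\|$, and hence $M$. On $M$ we have
$\nabla_\zeta\zeta=-\tfrac12\nabla\|\zeta\|^2=0$. The orbits in $M$ are
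therefore geodesics:
\begin{equation}\label{e:orbit}
(\forall x\in M)\quad\Phi^{\pm1}x=\exp_x(\pm\zeta(x)).
\end{equation}

Let $z\in Z\cap M$. By \eqref{e:M} and Theorem~\ref{t:main}\ref{t:main1},
$\zeta(z)\in K_z$. Then \eqref{e:orbit} gives $J_A\Phi z=z=J_B\Phi^{-1}z$.

Conversely, let $z$ be a common fixed point, and set $u=\log_z\Phi z\in Az$.
Then $\Delta(k_0,u)\geq0$ and
\[
d(\exp_{z_0}k_0,\exp_zu)=d(\Phi z_0,\Phi z)=d(z_0,z).
\]
By Fact~\ref{f:geo}\ref{f:geo4}, the Jacobi field joining $k_0$ to $u$ is
parallel. Hence $\Rm_vk_0=0$ for $v=\log_{z_0}z$, i.e., $z\in M$. Now
\eqref{e:orbit} shows that $\zeta(z)\in Az$ and $-\zeta(z)\in Bz$, so $z\in Z$.
This proves \eqref{e:symm}.

If $k_0=\xi(z_0)$ with $\xi\in K$, then $Z\subseteq M$ by \eqref{e:free}. If
$Z\subseteq M$, then $\zeta$ is Jacobi and parallel along every geodesic in $Z$,
and $\zeta(z)\in K_z$ on $Z$. So $\zeta|_Z\in K$. The last assertion follows
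from Theorem~\ref{t:main}\ref{t:main3}.
\end{proof}

\begin{fact}[Saejung]\label{f:halpern}
{\rm (See \cite{Saejung}.)} Let $Q$ be a nonexpansive self-mapping of a complete
CAT(0) space with $\Fix Q\neq\varnothing$, and let $x_0$ and $y$ be points of
that space. Let $x_{n+1}$ be the point with parameter $(n+1)/(n+2)$ on the
geodesic from $y$ to $Qx_n$. Then $x_n\to P_{\Fix Q}\,y$.
\end{fact}

\begin{corollary}[Halpern-type algorithm]\label{c:halpern}
In Theorem~\ref{t:symm}, let $k_0$ be the value of a free dual solution, and let
$Qx$ be the midpoint of $J_A\Phi x$ and $J_B\Phi^{-1}x$. Then $Q$ is nonexpansive
and $\Fix Q=Z$. For all $x_0$ and $y$ in $X$, the sequence
\begin{equation}
x_{n+1}=\exp_y\Big(\frac{n+1}{n+2}\log_yQx_n\Big)
\end{equation}
converges to $P_Zy$.
\end{corollary}
\begin{proof}
Both $J_A\Phi$ and $J_B\Phi^{-1}$ are nonexpansive, and the metric of a CAT(0)
space is convex along pairs of geodesics. So $Q$ is nonexpansive. Both mappings
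fix $z_0$, and strong convexity of the squared distance gives
\[
d^2(Qx,z_0)\leq d^2(x,z_0)-\tfrac14d^2\big(J_A\Phi x,J_B\Phi^{-1}x\big).
\]
Hence $Qx=x$ if and only if $J_A\Phi x=J_B\Phi^{-1}x=x$. Apply
Theorem~\ref{t:symm} and Fact~\ref{f:halpern}.
\end{proof}

\end{document}
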